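# Sectional and Joint Epi-Convergence of Convex Functions on Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $f$ be a proper, convex, lower semicontinuous function on a product $X\times Y$ of Banach spaces. We prove that epi-convergence of $f_n(\cdot,y)$ to $f(\cdot,y)$ for every $y$ forces joint epi-convergence, for all convex lower semicontinuous $f_n$, if and only if the projection of $\operatorname{dom}f$ affinely spans $Y$. This projection may have empty interior. We determine the sets of parameters $y$ that suffice simultaneously for all $X$ and all such $f$ and, when $\dim Y<\infty$, those that suffice for a given $f$. The analogous implication for Mosco convergence holds for all $X$ and all such $f$ exactly when $Y$ has the Schur property. For slice and Attouch–Wets convergence it holds exactly when $\dim Y<\infty$.

*Keywords:* Convex functions, epi-convergence, graph convergence, Mosco convergence, thick sets, parametric optimization

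*Mathematics Subject Classification:* 49J45, 49J53, 52A41, 46B20

## Introduction

Convex functions on $\mathbb R^M$ that converge pointwise on a dense set also epi-converge, provided that the limit is convex and lower semicontinuous and its domain has an interior point [12, Theorem 7.17]. Bagh [1, Theorem 1.1] found a bivariate version of this fact. For convex lower semicontinuous functions on $\mathbb R^N\times\mathbb R^M$, he deduced the epi-convergence of $f_n$ to $f$ from that of the sections $f_n(\cdot,y)$ for a dense set of $y$. He assumed that these sections are uniformly minorized and that the projection of $\operatorname{dom}f$ on $\mathbb R^M$ has an interior point. He also pointed out that his proof is confined to finite dimensions.

This raises three questions. Does the implication survive in Banach spaces? For which limits $f$ does it hold? Which sections have to be examined? The second question matters because interior points are scarce in infinite dimensions. For instance, the positive cone of $L^2(0,1)$ has none.

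For functions of one variable, pointwise convergence and epi-convergence are linked in general spaces by equi-lower semicontinuity [13, 7]. For convex functions, local uniform boundedness is enough [5, Proposition 5.12]. Further comparisons in Banach spaces are given in [4]. We know of no later extension of the bivariate theorem.

We show that the implication holds in arbitrary Banach spaces precisely when the projection of $\operatorname{dom}f$ affinely spans the parameter space. No reflexivity, separability, minorization or equicontinuity is assumed. We also describe the sets of parameters that work for all such limits. For a finite dimensional parameter space, we characterize all pairs of a limit and a set of parameters for which the implication holds. These results are in Section 1. The remaining sections treat set-valued maps, stronger modes of convergence, and value functions.

## 1. The main results

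The spaces $X$, $Y$ and $E$ are real Banach spaces, with $Y\ne\{0\}$. Products carry the maximum norm, $B$ is the closed unit ball of the space at hand, and $\pi$ is the projection of a product onto $Y$. For $C\subset E\times Y$ we put $C(y)=\{e:(e,y)\in C\}$. A point $c$ *lies over* $y$ if $\pi c=y$.

Given sets $A_n$, let $\operatorname{Li}A_n$ be the set of limits of sequences with $a_n\in A_n$ for all large $n$. Let $\operatorname{Ls}A_n$ be the set of limits of sequences $a_k\in A_{n_k}$; here and below, $n_1<n_2<\cdots$. Both sets are closed, and $\operatorname{Li}A_n$ is convex if the $A_n$ are. We write $A_n\to A$ when both equal $A$. Epi-convergence, $h_n\xrightarrow{e}h$, means $\operatorname{epi}h_n\to\operatorname{epi}h$. Equivalently, at each $x$ we have $\liminf h_n(x_n)\ge h(x)$ for every sequence $x_n\to x$, and $\limsup h_n(x_n)\le h(x)$ for at least one.

Let $\Gamma(X\times Y)$ be the class of convex lower semicontinuous (lsc) functions from $X\times Y$ to $\mathbb R\cup\{+\infty\}$. We regard their epigraphs as subsets of $E\times Y$ with $E=X\times\mathbb R$, so that $(\operatorname{epi}f)(y)=\operatorname{epi}f(\cdot,y)$. Put
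$$P(f)=\{y\in Y: f(x,y)<+\infty\text{ for some }x\}.$$
We call $D\subset Y$ a *test set for $f$* if every sequence $f_n\in\Gamma(X\times Y)$ satisfies
$$f_n(\cdot,y)\xrightarrow{e}f(\cdot,y)\ \text{ for all }y\in D\quad\Longrightarrow\quad f_n\xrightarrow{e}f. \tag{1}$$

A set $A\subset Y$ is *generating* if its affine hull, taken without closure, is $Y$. Its *width* is
$$\inf_{\varphi\in Y^*,\ \|\varphi\|=1}\ \sup_{a,b\in A}\varphi(a-b),$$
and the empty set has width zero. A set is *thin* if it is the union of an increasing sequence of sets of width zero, and *thick* otherwise. This is the affine form of a notion of Kadets and Fonf; see [10]. Thick sets are nonempty, and supersets of thick sets are thick.

A nonempty bounded set $K$ is *σ-convex* if $\sum_i\lambda_ik_i\in K$ whenever $k_i\in K$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$ (see [8]). Nonempty bounded closed convex sets are σ-convex, and so are their continuous affine images. Finally, we call $D\subset Y$ *ample* if $D\cap K$ is thick for every generating σ-convex set $K\subset Y$. The whole space is ample, and in finite dimensions ample means dense (Remark 1.4).

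**Theorem 1.1.** *Let $f\in\Gamma(X\times Y)$ be proper and let $D\subset Y$ be ample, for instance $D=Y$. Then $D$ is a test set for $f$ if and only if $P(f)$ is generating.*

The class of ample sets cannot be enlarged.

**Theorem 1.2.** *For $D\subset Y$, the following are equivalent:*

(i) *$D$ is ample;*

(ii) *for every Banach space $X$, the set $D$ is a test set for every $f\in\Gamma(X\times Y)$ with $P(f)$ generating.*

A particular limit may have much smaller test sets. Say that $D$ *determines* $f$ if no other member of $\Gamma(X\times Y)$ agrees with $f$ on $X\times D$.

**Theorem 1.3.** *Let $f\in\Gamma(X\times Y)$ be proper and let $D\subset Y$.*

(i) *Suppose that the convex hull of $D\cap P(f)$ has an interior point. Then $D$ is a test set for $f$ if and only if $D$ determines $f$.*

(ii) *Suppose that $\dim Y<\infty$. Then $D$ is a test set for $f$ if and only if $\operatorname{int}P(f)\neq\emptyset$ and $D$ determines $f$.*

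The argument in [1] goes through partial Moreau envelopes, which need not converge under epi-convergence in infinite dimensions. We work with the epigraphs instead. Given a convergent sequence of points of $\operatorname{epi}f_n$, we move a subsequence slightly, inside these epigraphs, so that it still converges and lies over a single point of $D$. The hypothesis on that one section then gives the lower bound.

**Remark 1.4.** By Lemma 1.8(c) below, the complement of a countable union of sets of width zero is ample. One may therefore omit countably many closed hyperplanes and, if $\dim Y=\infty$, any σ-compact set. If $\dim Y<\infty$, Lemma 1.8(b) shows that the thin sets are the subsets of hyperplanes. Generating convex sets then have interior points, so dense sets are ample. Conversely, an ample set meets every ball.

**Remark 1.5.** In finite dimensions, the sufficiency part of Theorem 1.1 is the theorem of [1] without the minorization hypothesis. In the printed statement of that theorem, $D$ is the projection of a countable dense subset of $\operatorname{epi}f$, and so it lies in $P(f)$. The proof uses density in all of $\mathbb R^M$, and we read the theorem that way. Some condition outside $P(f)$ is needed: consider $f_n=0$ and the indicator function $f$ of $\mathbb R\times[0,1]$.

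**Remark 1.6.** Density is not enough in infinite dimensions, even under uniform minorization. Let $X=\{0\}$, $Y=\ell_2$ and $f_n(y)=\max\{-1,-n\,y(n)\}$. Then $f_n(y)\to0$ for every finitely supported $y$, but $f_n(e_n/n)=-1$.

**Remark 1.7.** Theorem 1.3 allows discrete test sets. Let $f(x,y)=h(x-Ay)$, where $h:X\to\mathbb R$ is convex and continuous and $A:\mathbb R^M\to X$ is linear. Suppose that $g\in\Gamma(X\times\mathbb R^M)$ agrees with $f$ on $X\times\mathbb Z^M$. For each $u$, the convex function $y\mapsto g(u+Ay,y)$ equals $h(u)$ on $\mathbb Z^M$. It is therefore bounded above, hence constant. Thus $g=f$, and $\mathbb Z^M$ is a test set for $f$.

We need five lemmas. The first collects consequences of standard category and convex series arguments; compare [8, 10].

**Lemma 1.8.** *Let $K\subset Y$ be σ-convex.*

(a) *The interior of $\overline K$ is contained in $K$. If $K$ has positive width, then $K-K\supset rB$ for some $r>0$.*

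(b) *Every generating subset of $Y$ is thick. In particular, $K$ is generating if and only if it has positive width.*

(c) *If $K$ is generating, it cannot be covered by countably many sets of width zero.*

**Proof.** (a) After a translation, it suffices to show that $2rB\subset\overline K$, with $r>0$, implies $0\in K$. Put $v_0=0$ and choose $k_i\in K$ inductively so that $v_i=2v_{i-1}-k_i\in rB$. Then $\sum_{i=1}^j2^{-i}k_i=-2^{-j}v_j\to0$, so $0\in K$.

If $K$ has width $\omega>0$, separation gives $\omega B\subset\overline{K-K}$. The first assertion now applies to the σ-convex set $K-K$.

(b) Let a generating set be the increasing union of sets $A_m$, and put $M_m=\operatorname{co}A_m-\operatorname{co}A_m$. Then $Y=\bigcup_m mM_m$. By Baire's theorem, some $\overline{M_m}$ contains a ball, and the corresponding $A_m$ has positive width. The statement about $K$ follows from this and (a).

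(c) Let $\Sigma$ be the closed convex set of probability vectors in $\ell_1(K)$. The bounded operator
$$T:\ell_1(K)\to Y,\qquad T\mu=\sum_{k\in K}\mu(k)\,k, \tag{2}$$
maps $\Sigma$ onto $K$. Suppose that $K\subset\bigcup_jA_j$. We may take the $A_j$ closed, since closure preserves width. By Baire's theorem, some $T^{-1}(A_j)$ contains a neighborhood in $\Sigma$ of a point $\mu$. It then contains $(1-t)\mu+t\Sigma$ for some $t>0$. Hence $A_j\supset(1-t)T\mu+tK$, and $A_j$ has positive width. $\square$

For closed convex sets $C_n\subset E\times Y$, define
$$Q=\{y\in Y:\operatorname{Li}C_n(y)\ne\emptyset\}.$$
Let $c(E)$ be the Banach space of convergent sequences in $E$ with the supremum norm. For $m\in\mathbb N$, put
$$G_m=\{(\xi,y)\in c(E)\times Y:\ \|(\xi,y)\|\le m,\ \ (\xi(n),y)\in C_n\text{ for all }n\ge m\},\qquad K_m=\pi G_m. \tag{3}$$
Each $G_m$ is bounded, closed and convex, so each $K_m$ is empty or σ-convex. The sets $K_m$ increase and their union is $Q$. In particular, $Q$ is convex.

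The next lemma is the main step. Two of its devices are known in other settings. A space of convergent sequences is used in this way in Kisyński's proof of the Trotter–Kato theorem [9]. Altering one term of a series, so as to fit a translate of a subsequence into a given set, is used in the study of shift-compact and null-finite sets [2].

**Lemma 1.9.** *Suppose that $Q$ is thick and $D$ is ample. There is $R>0$ with the following property. Let $n_1<n_2<\cdots$, let $y_k\to y$ in $Y$, and let $0<t<1$. Then, after passing to a subsequence, there are $z\in D$ and a norm convergent sequence $b_k\in C_{n_k}\cap RB$ such that*
$$(1-t)y_k+t\,\pi b_k=z\quad\text{for all }k.$$

**Proof.** Since $Q$ is thick, some $K_R$ has positive width. By Lemma 1.8, it is generating and $K_R-K_R\supset rB$ for some $r>0$.

Put $h_k=\frac{1-t}{t}(y-y_k)$. Pass to a subsequence, indexed again by $k\geq1$, such that $n_k\ge R$ and $\|h_k\|\le2^{-k-1}r$. Choose $p_k,q_k\in G_R$ with
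$$h_k=2^{-k-1}\pi(p_k-q_k),$$
and let $q=\sum_k2^{-k}q_k\in G_R$. The set $(1-t)y+\frac t2\pi q+\frac t2K_R$ is σ-convex and generating, so it contains a point $z\in D$. Thus there is $p\in G_R$ such that
$$z=(1-t)y+tw,\qquad\text{where }(\xi,w)=\tfrac12(p+q).$$
Replacing $q_k$ by $p_k$ in the series for $\frac12(p+q)$, we obtain
$$(\xi_k,\,w+h_k):=\tfrac12p+2^{-k-1}p_k+\sum_{j\ne k}2^{-j-1}q_j\in G_R.$$
Set $b_k=(\xi_k(n_k),\,w+h_k)$. By (3), $b_k\in C_{n_k}\cap RB$. Since $\|\xi_k-\xi\|\le2^{-k}R$, the points $b_k$ converge to $(\lim_n\xi(n),w)$. Finally,
$$(1-t)y_k+t(w+h_k)=(1-t)y+tw=z.\qquad\square$$

**Lemma 1.10.** *Let $C,C_n\subset E\times Y$ be closed and convex, let $\pi C$ be generating, and let $D$ be ample.*

(a) *If $C(y)\subset\operatorname{Li}C_n(y)$ for all $y\in D$, then $Q$ is thick and $C\subset\operatorname{Li}C_n$.*

(b) *If $C_n(y)\to C(y)$ for all $y\in D$, then $C_n\to C$.*

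**Proof.** (a) By Lemma 1.8(b), $K=\pi(C\cap mB)$ is a generating σ-convex set for some $m$. The set $D\cap K$ is thick and contained in $Q$, so $Q$ is thick.

Let $c\in C$ and $0<t<1$. The set $(1-t)\pi c+tK$ meets $D$. Hence some point of $C$ within distance $t(\|c\|+m)$ of $c$ lies over a point of $D$. Thus $C\cap(E\times D)$ is dense in $C$. It is contained in the closed set $\operatorname{Li}C_n$, so $C\subset\operatorname{Li}C_n$.

(b) Let $v_k\in C_{n_k}$ converge to $v$. Fix $0<t<1$, apply Lemma 1.9 with $y_k=\pi v_k$, and let $b=\lim b_k$. The points $(1-t)v_k+tb_k$ belong to $C_{n_k}$ and all lie over $z\in D$. Since $\operatorname{Ls}C_n(z)=C(z)$, their limit $(1-t)v+tb$ belongs to $C$. Therefore
$$d(v,C)\le t(\|v\|+R). \tag{4}$$
The constant $R$ does not depend on $t$, so $v\in C$. $\square$

The last two lemmas concern necessity.

**Lemma 1.11.** *Let $C\subset E\times Y$ be nonempty, closed and convex. Let $A$ be the affine hull of $\pi C$, put $Z=A-A$, and suppose that $h\in Y\setminus Z$. For $v\in E\times Z$, the sets*
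$$C_n=C+[0,1]\,\big(v+(0,h/n)\big)$$
*are closed and convex, and $C+v\subset\operatorname{Li}C_n$. For each $y\in Y$, we have $C_n(y)=C(y)$ for all large $n$.*

**Proof.** The segment is compact, so only the last assertion needs proof. If $c\in C$ and $c+t(v+(0,h/n))$ lies over $y$, then $y-(t/n)h\in A$. At most one real number $s$ satisfies $y-sh\in A$. For large $n$ no such number lies in $(0,1/n]$, which forces $t=0$. $\square$

**Lemma 1.12.** *If $D$ is a test set for a proper $f\in\Gamma(X\times Y)$, then $P(f)$ is generating and $D\cap P(f)$ is thick.*

**Proof.** Let $C=\operatorname{epi}f$. If $P(f)$ is not generating, apply Lemma 1.11 with $v=((0,-1),0)$. The sets $C_n$ are the epigraphs of the functions
$$f_n(x,y)=\min_{0\le t\le1}\{f(x,y-th/n)-t\}, \tag{5}$$
which belong to $\Gamma(X\times Y)$. Each section of $f_n$ eventually equals that of $f$. However, $C+v\not\subset C$, so $f_n$ does not epi-converge to $f$.

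Hence $P(f)$ is generating, and some $K=\pi(C\cap mB)$ has width $\omega>0$. Suppose that $D\cap P(f)$ is the increasing union of sets $A_n$ of width zero. Choose $\varphi_n\in Y^*$ of norm one with oscillation at most $n^{-2}$ on $A_n$. Adding a constant to $n\varphi_n$ gives an affine function $a_n$ with $|a_n|\le1/n$ on $A_n$. Its oscillation on $K$ is at least $n\omega$. Changing the sign of $a_n$ if necessary, we find $u_n=(x_n,y_n)\in mB$ with $f(u_n)\le m$ and $a_n(y_n)\le-n\omega/3$.

Put $f_n(x,y)=f(x,y)+a_n(y)$. Then $f_n(\cdot,y)\xrightarrow{e}f(\cdot,y)$ for all $y\in D$, so $f_n\xrightarrow{e}f$. Take $\zeta\in\operatorname{dom}f$ and $\zeta_n\to\zeta$ with $\limsup f_n(\zeta_n)\le f(\zeta)$. The points $\zeta_n'=(1-\frac1n)\zeta_n+\frac1nu_n$ also tend to $\zeta$. By convexity,
$$\limsup_n f_n(\zeta_n')\le f(\zeta)-\omega/3,$$
a contradiction. $\square$

**Proof of Theorem 1.1.** Sufficiency is Lemma 1.10(b), applied to the epigraphs. Necessity is contained in Lemma 1.12. $\square$

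**Proof of Theorem 1.2.** Theorem 1.1 shows that (i) implies (ii). If $D$ is not ample, take a generating σ-convex set $K$ such that $D\cap K$ is thin. Let $X=\ell_1(K)$. With the notation of (2), let $f$ be the indicator function of the closed convex set $\{(\mu,T\mu):\mu\in\Sigma\}$. Then $P(f)=K$ is generating, but $D$ is not a test set for $f$, by Lemma 1.12. $\square$

**Proof of Theorem 1.3.** Constant sequences in (1) show that every test set for $f$ determines $f$.

(i) Suppose that $D$ determines $f$ and that the sections of $f_n\in\Gamma(X\times Y)$ over $D$ epi-converge to those of $f$. Put $C=\operatorname{epi}f$ and $C_n=\operatorname{epi}f_n$. The closed convex hull of $C\cap(E\times D)$ is the epigraph of a member of $\Gamma(X\times Y)$ that agrees with $f$ on $X\times D$. It therefore equals $C$. This gives $C\subset\operatorname{Li}C_n$.

Suppose that $v\in\operatorname{Ls}C_n\setminus C$. After passing to a subsequence, we may assume that $v$ belongs to the closed convex set $L=\operatorname{Li}C_n$. Let $U=\operatorname{int}\pi L$, which contains the nonempty set $\operatorname{int}P(f)$. Moving $v$ slightly towards a point of $C$ over $\operatorname{int}P(f)$, we may also assume that $\pi v\in U$.

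We claim that
$$L(z)\subset\operatorname{Li}C_n(z)\quad\text{for all }z\in U. \tag{6}$$
The argument is of the kind used for Robinson's error bound [11]. The convex set $Q$ contains $D\cap P(f)$, so it has an interior point. By Baire's theorem and Lemma 1.8(a), some $K_R$ contains a ball $w_0+r_0B$. Hence
$$\pi(C_n\cap RB)\supset w_0+r_0B\quad\text{for }n\ge R.$$
Given $z\in U$, write $z=(1-s)\pi a+sw_0$ with $a\in L$ and $0<s<1$. Take $a_n\in C_n$ with $a_n\to a$. The subsets $(1-s)a_n+s(C_n\cap RB)$ of $C_n$ are uniformly bounded. For large $n$, their projections contain $z+rB$, where $r=sr_0/2$.

Now let $c\in L$ lie over $z$, and take $c_n\in C_n$ with $c_n\to c$. For large $n$, choose $t_n\in(0,1)$ with $t_n\to0$ and $\|z-\pi c_n\|\le rt_n$. There is then a bounded sequence $b_n\in C_n$ with
$$\pi b_n=z+\frac{1-t_n}{t_n}(z-\pi c_n).$$
The points $(1-t_n)c_n+t_nb_n\in C_n$ lie over $z$ and converge to $c$. This proves (6).

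Let $C'\subset L$ be the closed convex hull of $C\cup\{v\}$. It contains an upward vertical half-line, so it is stable under upward translations. It also lies above the graph of a continuous affine function, because $C$ does. Hence $C'=\operatorname{epi}g$ for some $g\in\Gamma(X\times Y)$, and $g\ne f$.

We show that $C'(z)=C(z)$ for all $z\in D$, which is a contradiction. For $z\in D\cap U$, this follows from (6). Suppose that $z\notin U$ and that $c'\in C'$ lies over $z$. Write $c'=\lim c_j'$, where $c_j'=t_jv+(1-t_j)c_j$ with $c_j\in C$, $t_j\in[0,1]$ and $t_j\to t$. Choose $\rho>0$ with $\pi v+\rho B\subset\pi L$. Then $\pi c_j'+t_j\rho B\subset\pi L$. If $t>0$, this gives $z\in U$. So $t=0$, and $c'=\lim c_j\in C$.

(ii) If $D$ is a test set, then $P(f)$ is generating by Lemma 1.12, and so it has an interior point. Conversely, suppose that $\operatorname{int}P(f)\ne\emptyset$ and that $D$ determines $f$. If a nonconstant affine function $a$ vanished on $D\cap P(f)$, then $f(x,y)+a(y)$ would differ from $f$ while agreeing with it on $X\times D$. Hence $D\cap P(f)$ lies in no hyperplane. Its convex hull thus has an interior point, and (i) applies. $\square$

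When all sections converge, the limit need not be assumed jointly lsc.

**Corollary 1.13.** *Let $f_n\in\Gamma(X\times Y)$ and $g:X\times Y\to\mathbb R\cup\{+\infty\}$. Suppose that $f_n(\cdot,y)\xrightarrow{e}g(\cdot,y)$ for every $y\in Y$ and that $P(g)$ is generating. Then $\operatorname{epi}f_n\to\overline{\operatorname{epi}g}$.*

**Proof.** Clearly $\overline{\operatorname{epi}g}\subset\operatorname{Li}\operatorname{epi}f_n$. The set $Q=P(g)$ is thick by Lemma 1.8(b). The proof of (4), with $D=Y$ and $C=\operatorname{epi}g$, then gives $d(v,\operatorname{epi}g)=0$ for every $v\in\operatorname{Ls}\operatorname{epi}f_n$. $\square$

## 2. Set-valued maps

We identify a map $S:Y\rightrightarrows X$ with its graph $C=\{(x,y):x\in S(y)\}$, so that $\operatorname{dom}S=\pi C$. Maps $S_n$ converge *pointwise* to $S$ if $S_n(y)\to S(y)$ for all $y\in Y$. They converge *graphically* if their graphs converge to $C$.

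For closed convex graphs in finite dimensions, [1, Theorem 2.2] passes from the first mode to the second when $\operatorname{dom}S$ has an interior point. The exact condition in Banach spaces includes one exceptional case.

**Theorem 2.1.** *Let $S:Y\rightrightarrows X$ have a nonempty closed convex graph. The following are equivalent:*

(i) *every sequence of maps with closed convex graphs that converges pointwise to $S$ converges graphically to $S$;*

(ii) *either $\operatorname{dom}S$ is generating, or the graph of $S$ is $X\times H$ for a closed affine hyperplane $H\subset Y$.*

**Proof.** Assume (i), and suppose that the affine hull $A$ of $\operatorname{dom}S$ is not $Y$. Put $Z=A-A$. By Lemma 1.11, $C+v\subset C$ for all $v\in X\times Z$. Hence $C=X\times A$, and $A$ is closed.

Suppose that $h,h'$ are linearly independent modulo $Z$, and consider the closed convex sets
$$C_n=X\times\big(A+[0,1](h'+h/n)\big).$$
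A point outside $A$ belongs to at most one $\pi C_n$, so the corresponding maps converge pointwise to $S$. But $X\times(A+h')\subset\operatorname{Li}C_n$, contrary to (i). Thus $A$ is a hyperplane.

Now assume (ii), and let $C_n$ be closed convex graphs of maps converging pointwise to $S$. The generating case is Lemma 1.10(b). In the other case we may assume that $H=\ker\varphi$ with $\varphi\in Y^*$. The inclusion $C\subset\operatorname{Li}C_n$ is immediate.

Suppose that $v_k\in C_{n_k}$ converge to $v\notin C$, and scale $\varphi$ so that $\varphi(\pi v)=2$. There are $a_n\to0$ with $(a_n,0)\in C_n$ for large $n$. For large $k$, put $\lambda_k=1/\varphi(\pi v_k)$ and
$$v_k'=\lambda_kv_k+(1-\lambda_k)(a_{n_k},0)\in C_{n_k}.$$
Then $v_k'\to v/2$, and $y_k=\pi v_k'-\pi v/2$ is a null sequence in $H$.

Apply Lemma 1.9 in $X\times H$ to the sets $C_n\cap(X\times H)$, with $Q=D=H$ and $t=1/2$. (If $H=\{0\}$, take $b_k=(a_{n_k},0)$ and $z=0$ instead.) The points $(v_k'+b_k)/2\in C_{n_k}$ converge, and all lie over $z+\pi v/4\notin H$. This is impossible, since the sections over that point converge to the empty set. $\square$

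## 3. Mosco, slice and Attouch–Wets convergence

We recall three stronger modes of convergence for closed convex sets $A_n,A$; see [3].

- *Mosco:* $A\subset\operatorname{Li}A_n$, and every weak limit of a sequence $a_k\in A_{n_k}$ belongs to $A$.
- *Slice:* $A\subset\operatorname{Li}A_n$, and every bounded convex set at positive distance from $A$ is disjoint from $A_n$ for all large $n$.
- *Attouch–Wets:* for every $\rho>0$, both $\sup_{a\in A\cap\rho B}d(a,A_n)$ and $\sup_{a\in A_n\cap\rho B}d(a,A)$ tend to zero.

Distances to the empty set are $+\infty$, and empty suprema are $0$. Each mode implies $A_n\to A$, and Attouch–Wets convergence implies slice convergence. For functions, the definitions are applied to epigraphs. Using one of these modes on both sides of (1) defines *Mosco*, *slice* and *Attouch–Wets test sets*.

A Banach space has the *Schur property* if its weakly convergent sequences converge in norm. Every space $\ell_1(I)$ has this property.

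**Theorem 3.1.** *Let $D\subset Y$ be ample.*

(i) *Let $f,f_n\in\Gamma(X\times Y)$, with $P(f)$ generating, and suppose that $f_n(\cdot,y)$ Mosco converges to $f(\cdot,y)$ for all $y\in D$. Then $f_n\xrightarrow{e}f$. Moreover,*
$$\liminf_k f_{n_k}(x_k,y_k)\ge f(x,y)$$
*whenever $x_k\to x$ weakly and $y_k\to y$ in norm.*

(ii) *The space $Y$ has the Schur property if and only if, for every Banach space $X$, the set $D$ is a Mosco test set for every $f\in\Gamma(X\times Y)$ with $P(f)$ generating.*

**Proof.** (i) Epi-convergence follows from Theorem 1.1. Let $C$ and $C_n$ be the epigraphs. Suppose that $v_k\in C_{n_k}$ converge weakly to $v$ and that $\pi v_k\to\pi v$ in norm. By Lemma 1.10(a), we may apply Lemma 1.9. The points $(1-t)v_k+tb_k$ lie over $z\in D$ and converge weakly to $(1-t)v+tb$, where $b=\lim b_k$. Mosco convergence of the sections over $z$ puts this limit in $C$. Thus (4) holds for every $t\in(0,1)$, and $v\in C$. This gives the stated inequality.

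(ii) If $Y$ has the Schur property, then (i) yields Mosco convergence. Otherwise there is a weakly null sequence of unit vectors $h_n\in Y$. Let $K$ be the unit ball of $Y$, let $X=\ell_1(K)$, and let $T:X\to Y$ be the surjection (2). Let $f$ be the indicator function of the graph of $T$, so that $P(f)=Y$. Define $f_n\in\Gamma(X\times Y)$ by
$$f_n(x,y)=\begin{cases}-t&\text{if }y-Tx=th_n\text{ with }0\le t\le1,\\+\infty&\text{otherwise.}\end{cases}$$

Fix $y$. Since $f_n\le f$, the first condition for Mosco convergence of the sections holds. For the second, suppose that $x_k\to x$ weakly and $f_{n_k}(x_k,y)=-t_k\le\alpha_k\to\alpha$. Since $X$ has the Schur property, $t_kh_{n_k}=y-Tx_k$ converges in norm. It is also weakly null. Hence $t_k\to0$ and $y=Tx$, so $f(x,y)=0\le\alpha$.

Thus all sections Mosco converge. However, $(0,h_n)\to(0,0)$ weakly, $f_n(0,h_n)=-1$, and $f(0,0)=0$. $\square$

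**Theorem 3.2.** *Let $f\in\Gamma(X\times Y)$ be proper and let $D\subset Y$ be ample. The following are equivalent:*

(i) *$D$ is a slice test set for $f$;*

(ii) *$D$ is an Attouch–Wets test set for $f$;*

(iii) *$\dim Y<\infty$ and $\operatorname{int}P(f)\ne\emptyset$.*

**Proof.** Let $C=\operatorname{epi}f$. Assume (iii), and suppose that the sections of $C_n=\operatorname{epi}f_n$ over $D$ converge to those of $C$ in one of the two senses. By Lemma 1.10(a), $Q$ is thick and $C\subset\operatorname{Li}C_n$. Bounded sequences in $Y$ have convergent subsequences, so Lemma 1.9 with small $t$ gives the following.

$(*)$ If $v_k\in C_{n_k}$ is bounded and $\varepsilon>0$, then along a subsequence there are $v_k'\in C_{n_k}$, all over the same $z\in D$, with $\|v_k'-v_k\|\le\varepsilon$.

Since $\pi C$ is thick, $(*)$ also holds for the constant sequence $C$.

In the slice case, let $W$ be a bounded convex set at distance at least $2\varepsilon>0$ from $C$. Suppose that there are points $v_k\in W\cap C_{n_k}$. By $(*)$, the bounded convex set $(W+\varepsilon B)(z)$ meets infinitely many $C_n(z)$. Its distance from $C(z)$ is at least $\varepsilon$, a contradiction. This proves (i).

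If Attouch–Wets convergence fails, there are $\varepsilon>0$ and a bounded sequence $v_k$ of one of two kinds: either $v_k\in C_{n_k}$ and $d(v_k,C)\ge2\varepsilon$, or $v_k\in C$ and $d(v_k,C_{n_k})\ge2\varepsilon$. By $(*)$, there is a bounded sequence of the same kind, with $\varepsilon$ in place of $2\varepsilon$, that lies over one $z\in D$. This contradicts the Attouch–Wets convergence of the sections over $z$, and proves (ii).

Now suppose that (iii) fails. If $P(f)$ is not generating, the sequence (5) refutes both (i) and (ii). Otherwise $\dim Y=\infty$, and some $K=\pi(C\cap mB)$ has width $\omega>0$. The Josefson–Nissenzweig theorem [6, Chapter XII] gives functionals $\varphi_n\in Y^*$ of norm one that tend to zero pointwise. After changing signs, there are $(x_n,y_n)\in mB$ with $f(x_n,y_n)\le m$ and $\varphi_n(y_n)\le-\omega/3$.

Since $f$ has a continuous affine minorant, $\beta=\inf_{(m+1)B}f-1$ is finite. Choose $\lambda>0$ with $m-\lambda\omega/3\le\beta$, and put $f_n(x,y)=f(x,y)+\lambda\varphi_n(y)$. Every section converges in the Attouch–Wets sense. The bounded convex set
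$$W=\{((x,\beta),y):(x,y)\in mB\}$$
is at distance at least $1$ from $C$, yet it meets every $\operatorname{epi}f_n$. So $f_n$ does not slice converge to $f$, and both (i) and (ii) fail. $\square$

## 4. Parametric minimization

Theorem 3.1 gives a Banach space counterpart of the result on value functions in [1, Theorem 6.1]. Here the boundedness assumption is placed on the sequence rather than on its limit.

**Theorem 4.1.** *Let $X$ be reflexive, let $D$ be ample, and let $f,f_n$ satisfy the hypotheses of Theorem 3.1(i). Assume that for each $\rho>0$ the set*
$$\{x\in X: f_n(x,y)\le\rho\text{ for some }n\text{ and some }y\in\rho B\}$$
*is bounded. Then $p_n=\inf_xf_n(x,\cdot)$ epi-converges to $p=\inf_xf(x,\cdot)$.*

**Proof.** The projection of $\operatorname{epi}f$ along $X$ is dense in $\operatorname{epi}p$. Since $f_n\xrightarrow{e}f$, we get $\operatorname{epi}p\subset\operatorname{Li}\operatorname{epi}p_n$.

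Conversely, let $y_k\to y$ and $p_{n_k}(y_k)\le\alpha_k\to\alpha$. Choose $x_k$ with $f_{n_k}(x_k,y_k)\le\alpha_k+1/k$. This sequence is bounded, so a subsequence converges weakly to some $x$. Theorem 3.1(i) gives $p(y)\le f(x,y)\le\alpha$. $\square$

For example, let $X=Y=L^2(0,1)$, and consider minimizing a finite continuous convex cost under the constraint $0\le x\le y$. Here $P(f)$ is the positive cone. It has no interior point, but it is generating, as the theorem requires.

## References

[1] A. Bagh: An epi-convergence result for bivariate convex functions, J. Convex Analysis 11 (2004) 197–208.

[2] T. Banakh, E. Jabłońska: Null-finite sets in topological groups and their applications, Israel J. Math. 230 (2019) 361–386.

[3] G. Beer: Topologies on Closed and Closed Convex Sets, Kluwer, Dordrecht (1993).

[4] J. M. Borwein, J. D. Vanderwerff: Epigraphical and uniform convergence of convex functions, Trans. Amer. Math. Soc. 348 (1996) 1617–1631.

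[5] G. Dal Maso: An Introduction to Γ-Convergence, Birkhäuser, Boston (1993).

[6] J. Diestel: Sequences and Series in Banach Spaces, Springer, New York (1984).

[7] S. Dolecki, G. Salinetti, R. J.-B. Wets: Convergence of functions: equi-semicontinuity, Trans. Amer. Math. Soc. 276 (1983) 409–430.

[8] G. J. O. Jameson: Convex series, Proc. Cambridge Philos. Soc. 72 (1972) 37–47.

[9] J. Kisyński: A proof of the Trotter–Kato theorem on approximation of semi-groups, Colloq. Math. 18 (1967) 181–184.

[10] O. Nygaard: Boundedness and surjectivity in normed spaces, Int. J. Math. Math. Sci. 32 (2002) 149–165.

[11] S. M. Robinson: Regularity and stability for convex multivalued functions, Math. Oper. Res. 1 (1976) 130–143.

[12] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[13] G. Salinetti, R. J.-B. Wets: On the relations between two types of convergence for convex functions, J. Math. Anal. Appl. 60 (1977) 211–226.
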